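# Scaled Diagonal Dominance Is Optimal Among Padding-Closed Conic Formulations of Subcubic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DSOS and SDSOS relaxations of Ahmadi and Majumdar replace the cone of $n\times n$ positive semidefinite matrices by subcones that need only $O(n^2)$ linear or second order cone constraints. We ask whether another cone of comparable size, fixed in advance of the data, can certify more. Consider any family of inner approximations that is closed under padding with zero rows and columns. Suppose it is formulated, with any number of auxiliary variables, over convex cones with barrier parameters $\nu_1,\dots,\nu_R$. We prove that if $\sum_b\nu_b^3=o(n^3)$, then every matrix in the family is scaled diagonally dominant. More generally, for fixed $k$, the condition $\sum_b\nu_b^{k+1}=o(n^{k+1})$ forces factor width at most $k$. These thresholds are sharp.

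We also treat the copositive approach to the independent set problem. Fix an integer $\alpha\ge2$ and a number $\lambda\in(\alpha,\alpha+1)$. Any linear or second order cone inner approximation of the copositive cone that certifies the bound $\lambda$ for all $n$-vertex graphs with independence number at most $\alpha$ needs $\Omega(n^{\alpha^2+1})$ constraints. The r-DSOS hierarchy matches this for $\lambda$ close enough to $\alpha+1$. Both results follow from a lower bound on cone factorizations whose proof uses the barrier as a potential function.

**Key words.** Sum of squares optimization, factor width, extended formulations, self-concordant barriers, copositive programming.

## 1. Introduction

How many constraints does a linear or second order cone program need in order to certify nonnegativity of the quadratic form
$$(x_i+x_j+x_l)^2+a(x_i^2+x_j^2+x_l^2),\tag{1.1}$$
if it must be written down before the indices $1\le i<j<l\le n$ are revealed? The program may use any number of auxiliary variables, but it must accept only nonnegative forms. For $a\ge1$ the matrix of (1.1) is diagonally dominant, so $O(n^2)$ linear inequalities suffice. For $0\le a<1$ one can list all the triples, at a cost of order $n^3$. We will see that this cost is unavoidable, even for $a=0.999$.

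The form (1.1) comes from the paper in which Ahmadi and Majumdar introduced DSOS and SDSOS optimization [3, Section 3.2]. Their approach requires the Gram matrix of a polynomial to be diagonally dominant (dd) or scaled diagonally dominant (sdd) rather than positive semidefinite (psd). This turns a semidefinite program into a linear program (LP) or a second order cone program (SOCP). They point out that matrices of factor width three give a stronger test, but one whose natural description has cubically many constraints [3, Section 5.3]. They close by asking for a quantitative account of the tradeoff between cost and quality.

There are many conceivable ways around the cubic cost. One could use other linear inequalities, or aggregate constraints into high-dimensional second order cones. One could use exponential cones, or a moderate number of semidefinite blocks of moderate size. In this paper we give a lower bound that covers all of these at once. It concerns *one-shot* approximations, in which the cone is chosen before the instance is seen. We charge $\nu^k$ for a conic constraint with barrier parameter $\nu$, and we write $\operatorname{size}_k$ for the total charge. When the constraints are semidefinite blocks, $\operatorname{size}_3$ is proportional to the cost of one classical Cholesky factorization of all the blocks.

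### 1.1. Why bound the size of every formulation?

A bound that holds for every formulation can show that a known relaxation is the best of its size. We describe four settings in which our bound applies. All parameters other than $n$ are fixed unless we say otherwise.

**Tests for positive semidefiniteness.** Call a sufficient condition for positive semidefiniteness *closed under padding* if inserting zero rows and columns never invalidates it. Every such condition with $\operatorname{size}_3=o(n^3)$ implies scaled diagonal dominance. Every such condition with $\operatorname{size}_{k+1}=o(n^{k+1})$ implies factor width at most $k$. Without closure under padding, the conclusion holds approximately on almost all principal submatrices of any fixed order (Theorem 3.7).

**Nonnegative polynomials.** Let $p$ be a nonconstant nonnegative polynomial. Let $w$ be the least integer such that $p$ is a sum of nonnegative functions of $w$ variables each. Certifying all placements of $p$ among $n$ variables takes $\Theta(n^w)$ linear or second order cone constraints. For a quadratic form, $w$ is the factor width. In that case, with constraints of barrier parameter at most $\ell$, the number needed is $\Theta((n/\ell)^w)$ uniformly for $w\le\ell\le n$ (Theorem 3.11).

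**Copositive programming.** The r-dsos hierarchy finds the independence number $\alpha$ of a graph within $\alpha^2$ levels [3, Section 4.2]. This is a large program for a problem that enumeration solves in time $O(n^{\alpha+1})$. Nevertheless, no LP or SOCP inner approximation of the copositive cone can guarantee a fixed bound below $\alpha+1$ with $o(n^{\alpha^2+1})$ constraints (Theorem 4.4).

**Maximum cut.** Relaxations with polynomially many conic constraints, each of barrier parameter at most $n^{1-\eta}$ for a fixed $\eta>0$, cannot beat the trivial ratio $1/2$ by a constant (Corollary 4.6).

**Organization of the paper.** Section 2 reviews conic formulations and earlier lower bounds. Our contributions begin in Section 3, where we prove the bound on factorizations and apply it to matrices and polynomials. Section 4 contains examples and further applications. Section 5 describes the improvements that our results leave open, and Section 6 concludes.

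## 2. Review of conic formulations and earlier lower bounds

We write $\mathcal S_n$ for the symmetric $n\times n$ matrices and $P_n$ for the psd ones. The cone of nonnegative polynomials in $n$ variables of degree at most $2d$ is $PSD_{n,2d}$. The cone $FW^k_n$ of matrices of *factor width* at most $k$ is generated by the matrices $vv^T$ in which $v$ has at most $k$ nonzero entries. It is closed, and $FW^2_n$ is the cone $SDD_n$ of sdd matrices [6]. The dual of a cone $K$ is $K^*$, and $J$ is the all-ones matrix.

Let $C$ be a proper (closed, convex, pointed, and solid) cone. A *$\nu$-barrier* for $C$ is a three times continuously differentiable convex function $F$ on $\operatorname{int}C$ that tends to infinity at the boundary and satisfies
$$|D^3F(y)[h,h,h]|\le2\,(D^2F(y)[h,h])^{3/2},\qquad F(ty)=F(y)-\nu\log t\quad(t>0).$$
One can take $\nu=1$ for a half-line and $\nu=2$ for a second order cone of any dimension. One can take $\nu=3$ for the exponential cone and $\nu=\ell$ for $P_\ell$.

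**Definition 2.1.** A *formulation* of a convex cone $K$ is a representation
$$K=\{\pi(z)\mid z\in V,\ M_bz\in C_b\ \text{ for }b=1,\dots,R\}.$$
Here $V$ is a finite-dimensional space, $\pi$ and the $M_b$ are linear maps, and each *block* $C_b$ is a proper cone with a $\nu_b$-barrier. We call $\nu_b$ the *parameter* of the block. We let $\operatorname{size}_k(K)$ be the infimum of $\sum_b\nu_b^k$ over all formulations of $K$.

Auxiliary variables and linear equations are free of charge, since they can be absorbed into $V$. No symmetry or efficient constructibility is assumed. Allowing constant terms would not affect our bounds: homogenizing adds one half-line and changes $K$ only up to closure.

We use the following standard properties of barriers.

**Theorem 2.2** (see [24, Chapter 2], [23, Chapter 5]). *Let $F$ be a $\nu$-barrier for $C$. For $y\in\operatorname{int}C$, put $\|h\|_y=(D^2F(y)[h,h])^{1/2}$. Then $\nu\ge1$, $\|\cdot\|_y$ is a norm, and the following hold.*

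1. *$|DF(y)[h]|\le\sqrt\nu\,\|h\|_y$.*
2. *If $\|h\|_y\le1$, then $y+h\in C$.*
3. *If $\|h\|_y=1$ and $0\le s<1$, then $(1+s)^{-1}\le\|h\|_{y+sh}\le(1-s)^{-1}$.*
4. *The cone $C^*$ also has a $\nu$-barrier.*

The link between formulations and factorizations is due to Yannakakis [28] and to Gouveia, Parrilo, and Thomas [18]. The approximate version below needs no constraint qualification.

**Lemma 2.3.** *Let $K$ have a formulation with blocks $C_b$. Let $u_i\in K$ and $v_j\in K^*$ be finitely many vectors, and let $\epsilon>0$. There are $A_b(i)\in\operatorname{int}C_b$ and $B_b(j)\in\operatorname{int}C_b^*$ such that*
$$\Big|\langle u_i,v_j\rangle-\sum_b\langle A_b(i),B_b(j)\rangle\Big|\le\epsilon\quad\text{for all }i,j.$$

*Proof.* Put $M=(M_b)_b$ and $C=\prod_bC_b$. Choose $z_i$ with $\pi(z_i)=u_i$ and $A(i):=Mz_i\in C$. The functional $\pi^*v_j$ lies in $(M^{-1}C)^*$, which is the closure of $M^*C^*$. Choose $B(j)\in C^*$ with $M^*B(j)$ so close to $\pi^*v_j$ that every error is below $\epsilon/2$. A small perturbation then moves all the vectors into the interiors. ∎

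Three lines of earlier work are close to ours. The first concerns the *size of the largest block*. Fawzi [12] showed that $P_3$ has no second order cone formulation. Averkov [4] and Saunderson [26] extended this to larger and more general blocks. Their arguments rely on exact zeros and do not count blocks, so they place no restriction on certifying the finitely many forms (1.1).

The second concerns approximating the *whole* psd cone. Blekherman et al. [5] measure how well the duals of the cones $FW^k_n$ do so. Extending Fawzi's bound for polyhedra [13], Song and Parrilo [27] show that a constant-factor approximation of the trace-one psd matrices needs $\exp(\Omega(\min\{\sqrt n,n/\ell\}))$ blocks $P_\ell$. For fixed $k$, the cone $FW^k_n$ is far from such an approximation. These results therefore do not say whether it is the best cone of its size.

The third concerns constraint satisfaction. Chan et al. [9] proved that LPs of size $n^{k/2}$ are no stronger than $k$ rounds of the Sherali–Adams hierarchy. Lee, Raghavendra, and Steurer [21, Section 7] developed this connection for the matrices $f(x_S)$ that we use below. Kothari, Meka, and Raghavendra [20] extended it to weakly exponential sizes. Strong lower bounds are also known for semidefinite blocks of fixed size [14] and for general semidefinite programs [21, 19, 30]. The latter cannot answer our opening question, because a single block $P_n$ certifies every form (1.1).

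We take the random placement of a small instance from [9, 21]. Approximation by nonnegative combinations of functions of few variables appears in [9, 16, 20]. The new ingredient is a decision tree for a *cone-valued* function, with depth controlled by the barrier parameter. It handles arbitrary blocks and yields the exact exponents of both $n$ and the block size. Barriers were used for a different purpose, the normalization of factorizations, by Brown, Pashkovich, and Tunçel [8].

## 3. Lower bounds for conic formulations

Throughout, $\Omega$ is a finite set, and $\Omega^n$ carries the uniform distribution. For $S=\{i_1<\dots<i_m\}\subseteq[n]$, we write $x_S=(x_{i_1},\dots,x_{i_m})$. The *density* of a family $\mathcal F$ of $m$-subsets of $[n]$ is $|\mathcal F|/\binom nm$.

### 3.1. Conical juntas and the barrier parameter

**Definition 3.1.** A function on $\Omega^m$ is a *conical $k$-junta* if it is a sum of nonnegative functions, each depending on at most $k$ coordinates.

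The conical $k$-juntas form a finitely generated cone, which is therefore closed. All our lower bounds come from the next theorem.

**Theorem 3.2.** *Let $k\ge1$ and $0<\epsilon\le1/22$. Let $f:\Omega^m\to[0,1]$ satisfy $\mathbb E|f-h|\ge22\epsilon$ for every conical $(k-1)$-junta $h$. Let $n\ge m$, and let $\mathcal F$ be a family of $m$-subsets of $[n]$ of density $\varphi$. Let $C_1,\dots,C_R$ be proper cones, where $C_b$ has a $\nu_b$-barrier. Suppose that $A_b(S)\in C_b^*$ and $B_b(x)\in\operatorname{int}C_b$ satisfy*
$$\Big|f(x_S)-\sum_b\langle A_b(S),B_b(x)\rangle\Big|\le\epsilon\quad\text{for all }S\in\mathcal F,\ x\in\Omega^n.\tag{3.1}$$
*Then*
$$\sum_b\nu_b^k\ \ge\ \varphi\,\epsilon^{3/2}\Big(\frac{\epsilon^3n}{30m^2}\Big)^k.$$

The proof uses two lemmas. The first says that a random step of noticeable length in the local norm uses up a fraction of order $1/\nu$ of a suitable potential.

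**Lemma 3.3.** *Let $F$ be a $\nu$-barrier for $C$, and put $\Psi=\exp(-F/(2\nu))$. Let $y\in\operatorname{int}C$.*

*(a) We have $\Psi(ty)=\sqrt t\,\Psi(y)$ for $t>0$, and $\Psi(y+z)\ge\Psi(y)$ for $z\in C$.*

*(b) Let $0<\epsilon\le1/2$. Let $y'$ be a finitely supported random point of $\operatorname{int}C$ with $\mathbb Ey'=y$ and $\Pr[\|y'-y\|_y>\epsilon]>\epsilon$. Then*
$$\mathbb E\Psi(y')\le\Big(1-\frac{\epsilon^3}{30\nu}\Big)\Psi(y).$$

*Proof.* Fix $h$ with $\|h\|_y=1$. Put $g(s)=F(y+sh)$ and $\psi(s)=\Psi(y+sh)$. By Theorem 2.2(1), $(g')^2\le\nu g''$, so
$$\psi''=\psi\Big(\frac{(g')^2}{4\nu^2}-\frac{g''}{2\nu}\Big)\le-\frac{\psi g''}{4\nu}.\tag{3.2}$$
Hence $\Psi$ is concave. A positive concave function on a half-line is nondecreasing, which gives the inequality in (a). The identity in (a) follows from the homogeneity of $F$.

For $0\le s\le1/2$, Theorem 2.2 gives $g''(s)\ge4/9$ and $|g'(s)|\le2\sqrt\nu$. Thus $g(s)\le g(0)+\sqrt\nu$, and so $\psi(s)\ge e^{-1/2}\psi(0)$. Since $e^{-1/2}/9>1/15$, inequality (3.2) yields $\psi''(s)\le-\psi(0)/(15\nu)$ on this interval.

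The gap $\psi(0)+s\psi'(0)-\psi(s)$ is therefore at least $\epsilon^2\psi(0)/(30\nu)$ at $s=\epsilon$. By concavity, the gap is nonnegative and nondecreasing for $s\ge0$. Consequently
$$\Psi(y')\le\Psi(y)+D\Psi(y)[y'-y]-\frac{\epsilon^2}{30\nu}\Psi(y)\,\mathbf 1\{\|y'-y\|_y>\epsilon\}.$$
Taking expectations proves (b). ∎

A *partial assignment* $\rho$ fixes the coordinates in a set $\operatorname{dom}\rho\subseteq[n]$. We identify it with the subcube of points of $\Omega^n$ that extend it. The second lemma shows that, after about $\nu$ adaptively chosen coordinates have been fixed, no further $m$ coordinates have much influence on a cone-valued function.

**Lemma 3.4.** *Let $C$ have a $\nu$-barrier, let $B:\Omega^n\to\operatorname{int}C$, let $m\ge1$, and let $0<\epsilon\le1/2$. Put*
$$\bar B=\mathbb EB(x),\qquad y(\rho)=\mathbb E[B(x)\mid x\in\rho]+\epsilon\bar B.$$
*There is a partition of $\Omega^n$ into subcubes with the following properties, where $\rho(x)$ denotes the part containing $x$.*

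*(a) For every part $\rho$, every $A\in C^*$, and every $U\subseteq[n]\setminus\operatorname{dom}\rho$ with $|U|\le m$,*
$$\mathbb E_{u\in\Omega^U}\big|\langle A,y(\rho\cup u)-y(\rho)\rangle\big|\le4\epsilon\,\langle A,y(\rho)\rangle.$$

*(b) For every integer $k\ge1$,*
$$\mathbb E\,|\operatorname{dom}\rho(x)|^k\le\sqrt{2/\epsilon}\ k!\,\big(30m\nu/\epsilon^3\big)^k.$$

*Proof.* Grow a tree from the empty assignment. Call a node $\rho$ *unsettled* if some set $U$ of at most $m$ free coordinates satisfies
$$\Pr_{u\in\Omega^U}\big[\|y(\rho\cup u)-y(\rho)\|_{y(\rho)}>\epsilon\big]>\epsilon.$$
At an unsettled node, choose one such $U$ and create the children $\rho\cup u$ for $u\in\Omega^U$. The set $U$ is nonempty, so the process terminates. The leaves partition $\Omega^n$.

(a) Let $\rho$ be a leaf, and put $Z=\langle A,y(\rho)-y(\rho\cup u)\rangle$. Then $\mathbb EZ=0$, and always $Z\le\langle A,y(\rho)\rangle$. If $\|y(\rho\cup u)-y(\rho)\|_{y(\rho)}\le\epsilon$, then Theorem 2.2(2) gives
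$$\epsilon y(\rho)+y(\rho\cup u)-y(\rho)\in C,$$
and hence $Z\le\epsilon\langle A,y(\rho)\rangle$. Because $\rho$ is a leaf, this case has probability at least $1-\epsilon$. Therefore $\mathbb E|Z|=2\,\mathbb E\max\{Z,0\}\le4\epsilon\langle A,y(\rho)\rangle$.

(b) Put $\theta=\epsilon^3/(30\nu)$. Let $\tau(x)$ be the depth of the leaf containing $x$. For $t\le\tau(x)$, let $\rho^t(x)$ be its ancestor at depth $t$. Define
$$W_t=\mathbb E\big[\Psi(y(\rho^t(x)))\,\mathbf 1\{\tau(x)\ge t\}\big].$$
The value of $y$ at an internal node is the average of its values at the children. Lemma 3.3(b) thus gives $W_{t+1}\le(1-\theta)W_t$.

We have $W_0=\sqrt{1+\epsilon}\,\Psi(\bar B)$. Also $y(\rho)-\epsilon\bar B\in C$ for every $\rho$, so $\Psi(y(\rho))\ge\sqrt\epsilon\,\Psi(\bar B)$ by Lemma 3.3(a). It follows that
$$\Pr[\tau\ge t]\le\sqrt{2/\epsilon}\;e^{-\theta t}$$
for integers $t\ge0$, and hence for all real $t\ge0$. Integrating against $kt^{k-1}dt$ gives $\mathbb E\tau^k\le\sqrt{2/\epsilon}\,k!\,\theta^{-k}$. Finally, $|\operatorname{dom}\rho(x)|\le m\tau(x)$. ∎

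*Proof of Theorem 3.2.* Apply Lemma 3.4 to each $B_b$, obtaining $\bar B_b$, $y_b$, and $\rho_b(x)$. Put $I_b(x)=\operatorname{dom}\rho_b(x)$. None of these objects depends on $S$.

Fix $S\in\mathcal F$, and define
$$G(x)=\sum_b\langle A_b(S),B_b(x)+\epsilon\bar B_b\rangle.$$
Every summand is nonnegative. By (3.1),
$$|G(x)-f(x_S)|\le\epsilon+\epsilon(1+\epsilon)\le3\epsilon,\qquad G(x)\le(1+\epsilon)^2\le2.$$
Consider the random variables
$$Y_b=\langle A_b(S),y_b(\rho_b(x))\rangle,\qquad Y_b'=\langle A_b(S),y_b(\rho_b(x)\cup x_S)\rangle.$$
The variable $Y_b$ is the conditional expectation of the $b$th summand of $G$ given $\rho_b(x)$. The variable $Y_b'$ is its conditional expectation given both $\rho_b(x)$ and $x_S$. Hence
$$0\le Y_b\le2,\qquad\sum_b\mathbb EY_b\le2,\qquad\sum_b\mathbb E[Y_b'\mid x_S]=\mathbb E[G\mid x_S].$$
Applying Lemma 3.4(a) to each part $\rho$, with $U=S\setminus\operatorname{dom}\rho$, gives
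$$\sum_b\mathbb E|Y_b'-Y_b|\le4\epsilon\sum_b\mathbb EY_b\le8\epsilon.$$

Now keep only the parts that fix fewer than $k$ coordinates of $S$. For $a\in\Omega^m$, let
$$h(a)=\sum_b\mathbb E\big[Y_b\,\mathbf 1\{|I_b(x)\cap S|<k\}\ \big|\ x_S=a\big].$$
A retained part $\rho$ of the $b$th partition contributes $\langle A_b(S),y_b(\rho)\rangle\Pr[x\in\rho\mid x_S=a]$. This is a nonnegative function of $a$ that depends only on the coordinates in $S\cap\operatorname{dom}\rho$. So $h$ is a conical $(k-1)$-junta. The hypothesis on $f$ and the triangle inequality give
$$22\epsilon\le\mathbb E|f-h|\le3\epsilon+8\epsilon+2\sum_b\Pr_x[|I_b(x)\cap S|\ge k].$$
In particular,
$$\sum_b\Pr_x[|I_b(x)\cap S|\ge k]\ge5\epsilon\quad\text{for every }S\in\mathcal F.\tag{3.3}$$

For a fixed set $I$ and a uniformly random $m$-subset $S$, a union bound gives
$$\Pr_S[|I\cap S|\ge k]\le\binom{|I|}k\Big(\frac mn\Big)^k\le\frac1{k!}\Big(\frac{m|I|}n\Big)^k.$$
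Averaging (3.3) over $S$ and using Lemma 3.4(b), we obtain
$$5\epsilon\varphi\le\sqrt{2/\epsilon}\,\sum_b\Big(\frac{30m^2\nu_b}{\epsilon^3n}\Big)^k.$$
This implies the claim. ∎

We will use the theorem in the following form.

**Corollary 3.5.** *Let $k\ge1$, and suppose that $f:\Omega^m\to[0,\infty)$ is not a conical $(k-1)$-junta. There are $c,\eta>0$, depending only on $f$ and $k$, with the following property.*

*Let $K$ be a convex cone, let $n\ge m$, and let $\mathcal F$ be a family of $m$-subsets of $[n]$ of density $\varphi$. Suppose that one of the families $(u_S)_{S\in\mathcal F}$ and $(v_x)_{x\in\Omega^n}$ lies in $K$, the other lies in $K^*$, and*
$$|\langle u_S,v_x\rangle-f(x_S)|\le\eta\quad\text{for all }S\in\mathcal F,\ x\in\Omega^n.$$
*Then $\operatorname{size}_k(K)\ge c\,\varphi\,n^k$.*

*Proof.* After rescaling, we may assume that $\max f=1$. The conical $(k-1)$-juntas form a closed cone, so the hypothesis on $f$ in Theorem 3.2 holds for some $\epsilon\in(0,1/22]$. Put $\eta=\epsilon/2$, and apply Lemma 2.3 with tolerance $\epsilon/2$ to any formulation of $K$. This gives (3.1), either for the blocks or for their duals. By Theorem 2.2(4), the duals have barriers with the same parameters. ∎

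### 3.2. Maximality of the cones of bounded factor width

For $X\in\mathcal S_m$ and an $m$-subset $S\subseteq[n]$, let $X^S\in\mathcal S_n$ be the matrix that has $X$ as its principal submatrix on $S$ and zeros elsewhere.

**Definition 3.6.** A sequence of cones $K_n\subseteq\mathcal S_n$ is *closed under padding* if $X\in K_m$ implies $X^S\in K_n$ for every $n\ge m$ and every $m$-subset $S\subseteq[n]$.

In other words, a certificate remains valid when we add variables that do not occur in the form. The dd, sdd, factor width, and psd cones all have this property. Compatibility conditions of this kind are studied systematically in [22].

**Theorem 3.7.** *Fix $k\ge1$. Let $K_n\subseteq P_n$ be convex cones with $\operatorname{size}_{k+1}(K_n)=o(n^{k+1})$.*

*(a) If the sequence is closed under padding, then $K_m\subseteq FW^k_m$ for every $m$.*

*(b) In general, fix $m$ and $\delta>0$. For all but an $o(1)$ fraction of the $m$-subsets $S\subseteq[n]$, every trace-one matrix $X$ with $X^S\in K_n$ lies within Frobenius distance $\delta$ of $FW^k_m$.*

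The cones $FW^k_n$ satisfy the hypotheses of (a), since they have formulations with $\binom nk$ blocks $P_k$. They are thus the unique largest sequence that does. The condition $o(n^{k+1})$ cannot be relaxed to $O(n^{k+1})$, as both $FW^{k+1}_n$ and $P_n$ show. The case $k=2$ is the statement in our title.

To prove the theorem, we must relate factor width to conical juntas. By *local distributions of order $k$* on $\Omega^m$ we mean probability distributions $\mu_T$ on $\Omega^T$, one for each $T\subseteq[m]$ with $|T|\le k$, such that $\mu_U$ is the marginal of $\mu_T$ whenever $U\subseteq T$. The next lemma is the easy direction of the duality behind the Sherali–Adams hierarchy.

**Lemma 3.8.** *Given local distributions of order $k$, there is a linear functional $L$ on the functions on $\Omega^m$ such that $L(g)=\mathbb E_{\mu_T}g$ whenever $|T|\le k$ and $g$ depends only on the coordinates in $T$. In particular, if $L(f)<0$, then $f$ is not a conical $k$-junta.*

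*Proof.* Fix $\omega\in\Omega$. The functions $\mathbf 1\{a_U=u\}$, with $U\subseteq[m]$ and $u\in(\Omega\setminus\{\omega\})^U$, form a basis. Those with $U\subseteq T$ span the functions of $a_T$. Let $L$ take the value $\mu_U(u)$ on such a basis element if $|U|\le k$, and zero otherwise. Consistency of the marginals gives the claim. ∎

**Lemma 3.9.** *Let $k\ge1$ and $X\in P_m\setminus FW^k_m$. There is a finite set $\Omega\subset\mathbb R$ such that $a\mapsto a^TXa$ is not a conical $k$-junta on $\Omega^m$.*

*Proof.* If $k=1$, then $X_{ij}\ne0$ for some $i\ne j$. Take $\Omega=\{0,1\}$. The mixed difference of the form in coordinates $i$ and $j$ is $2X_{ij}$, whereas it vanishes for a sum of univariate functions.

Let $k\ge2$. By separation, there is $Y\in\mathcal S_m$ with $\langle X,Y\rangle<0$ whose principal submatrices $Y_T$ are psd for all $|T|\le k$. The centered Gaussian laws with covariance matrices $Y_T$ have consistent marginals.

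Let $r_N(t)$ be obtained by clipping $t$ to $[-N,N]$ and rounding toward zero to a multiple of $1/N$. Applying $r_N$ to each coordinate turns these laws into local distributions of order $k$ over a finite set $\Omega_N$. Let $L_N$ be the functional from Lemma 3.8. Since $|r_N(t)|\le|t|$ and $r_N(t)\to t$, dominated convergence gives $L_N(a_ia_j)\to Y_{ij}$ for all $i,j$. Hence $L_N(a^TXa)<0$ for large $N$. ∎

*Proof of Theorem 3.7.* We start with (b). Let $\mathcal X$ be the compact set of trace-one matrices in $P_m$ at distance at least $\delta$ from $FW^k_m$. For $X\in\mathcal X$, take $\Omega_X$ from Lemma 3.9. Take $c_X$ and $\eta_X$ from Corollary 3.5, applied to $a^TXa$ with $k+1$ in place of $k$. Define the open neighborhood
$$\mathcal N_X=\{X'\in\mathcal S_m\mid|a^T(X'-X)a|<\eta_X\text{ for all }a\in\Omega_X^m\}.$$

Let $\mathcal F_X$ consist of the sets $S$ for which $K_n$ contains a matrix $u_S=(X')^S$ with $X'\in\mathcal N_X$. The matrices $v_x=xx^T$ belong to $K_n^*$. By Corollary 3.5, the density of $\mathcal F_X$ is at most
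$$\frac{\operatorname{size}_{k+1}(K_n)}{c_Xn^{k+1}}=o(1).$$
Finitely many of the sets $\mathcal N_X$ cover $\mathcal X$, so (b) follows.

For (a), suppose that $X\in K_m\setminus FW^k_m$, normalized to have trace one. Choose $\delta>0$ smaller than its distance from $FW^k_m$. Closure under padding makes every $S$ an exception to (b), which is a contradiction. ∎

### 3.3. The cost of certifying one polynomial

**Definition 3.10.** The *width* of a nonnegative polynomial $p$ is the least $w$ such that $p$ is a sum of nonnegative functions, each depending on at most $w$ variables. These functions need not be polynomials.

**Theorem 3.11.** *Let $p\in PSD_{m,2d}$ be nonconstant, let $w$ be its width, and let $n\ge m$.*

*(a) There is $c>0$, depending only on $p$, such that any convex cone $K\subseteq PSD_{n,2d}$ containing $p(x_S)$ for a family of sets $S$ of density $\varphi$ has $\operatorname{size}_w(K)\ge c\,\varphi\,n^w$.*

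*(b) Some cone $K\subseteq PSD_{n,2d}$ containing every $p(x_S)$ has a formulation with $\binom mw\binom nw$ linear inequalities.*

*(c) If $p=x^TXx$, then $w$ is the factor width of $X$. For $w\le\ell\le n$, consider formulations of cones $K\subseteq P_n$ that contain every $X^S$ and use only blocks of parameter at most $\ell$. The least possible number of blocks is $\Theta((n/\ell)^w)$, with constants depending only on $X$.*

*Proof.* (a) We claim that $p$ fails to be a conical $(w-1)$-junta on some finite grid $\Omega^m$. Suppose not. Then on every grid with $0\in\Omega$ we can write $p=\sum_{|T|=w-1}g_T(x_T)$ with $g_T\ge0$. Necessarily $g_T(a)\le p(a,0)$, where $(a,0)$ is the extension of $a$ by zeros.

Consider the compact space
$$\prod_{|T|=w-1}\ \prod_{a\in\mathbb R^T}[0,p(a,0)].$$
Each $x\in\mathbb R^m$ defines a closed subset through the equation $\sum_Tg_T(x_T)=p(x)$. Any finitely many of these subsets have a common point, by our assumption. So all of them do, which contradicts the definition of $w$. This proves the claim.

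Now apply Corollary 3.5 with $u_S=p(x_S)$ and with $v_x$ the functional of evaluation at $x$.

(b) Write $p=\sum_{|T|=w}g_T(x_T)$ with $g_T\ge0$. For a vector $z$ indexed by pairs of $w$-subsets $T\subseteq[m]$ and $U\subseteq[n]$, put
$$\pi(z)=\sum_{T,U}z_{T,U}\,g_T(x_U).$$
Let $V$ be the linear space of those $z$ for which $\pi(z)$ is a polynomial of degree at most $2d$. The cone $K=\{\pi(z)\mid z\in V,\ z\ge0\}$ has the required properties.

(c) A decomposition of $X$ into matrices $vv^T$ shows that the width is at most the factor width. Lemma 3.9 gives the reverse inequality. By (a), a formulation with $R$ blocks satisfies $R\ell^w\ge cn^w$.

For the upper bound we use the block construction of [29]. Split $[n]$ into at most $3wn/\ell$ groups, each of size at most $\lfloor\ell/w\rfloor$. Take the sum of the psd cones supported on unions of at most $w$ groups. This cone contains $FW^w_n$ and uses at most $(3wn/\ell)^w$ blocks, each of order at most $\ell$. ∎

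## 4. Examples and applications

### 4.1. Symmetric quadratic forms and squares with few terms

**Example 4.1.** Let $m\ge2$ and $a\ge0$, and consider
$$p=(x_1+\dots+x_m)^2+a(x_1^2+\dots+x_m^2).$$
For $2\le k\le m$, its matrix $J+aI$ lies in $FW^k_m$ exactly when $a\ge(m-k)/(k-1)$; compare [17]. Sufficiency follows by averaging $\mathbf 1_T\mathbf 1_T^T$ over all $k$-subsets $T$. Necessity follows by pairing with $kI-J$, whose $k\times k$ principal submatrices are psd.

By Theorem 3.11, the number of linear or second order cone constraints needed to certify all placements of $p$ is
$$\Theta\big(n^{\lceil(m+a)/(1+a)\rceil}\big).$$
For $m=3$, this answers our opening question: the cost is $\Theta(n^2)$ for $a\ge1$ and $\Theta(n^3)$ for each fixed $0\le a<1$.

**Example 4.2.** Fix $k\ge2$ and $d\ge1$. Let $p=(q_1+\dots+q_k)^2$, where the $q_j$ are squarefree monomials of degree $d$ in disjoint sets of variables. Then $p$ has width $kd$.

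Indeed, suppose that $p=\sum_ig_i$, where $g_i\ge0$ does not depend on $x_i$. Starting from the all-ones vector $\mathbf 1$, changing $x_i$ to $1-k$ makes $p$ vanish. So $g_i(\mathbf 1)=0$ for every $i$, although $p(\mathbf 1)=k^2$.

It follows that a subcone of $PSD_{n,2d}$ containing all placements of $p$ needs $\Omega(n^{kd})$ blocks of bounded parameter. This is the order of the number of blocks obtained by requiring a Gram matrix to have factor width at most $k$. The linear relations among Gram matrices therefore cannot lower the exponent.

### 4.2. Copositive programming and the independence number

Let $COP_n$ be the cone of matrices $Q\in\mathcal S_n$ with $v^TQv\ge0$ for all $v\ge0$. The three hierarchies of LP and SOCP inner approximations compared in [3, Section 4.2] impose conditions on the form
$$\Big(\sum_{i,j}Q_{ij}x_i^2x_j^2\Big)\Big(\sum_ix_i^2\Big)^r.\tag{4.1}$$
The Pólya cone requires its coefficients to be nonnegative. The larger r-dsos and r-sdsos cones require it to have a dd or an sdd Gram matrix, respectively. Expanding (4.1) and symmetrizing shows, as in [7], that $Q$ lies in the Pólya cone exactly when
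$$\sum_{s\ne t}Q_{a_sa_t}\ge0\quad\text{for all }a\in[n]^{r+2}.\tag{4.2}$$

For fixed $r$, all three cones have formulations with $O(n^{r+2})$ blocks of parameter at most two. To see this for the last two, note that (4.1) is even. We may therefore set to zero every Gram entry whose two monomials have a product that is not even. This preserves the form and the dd or sdd property. There are $O(n^{r+2})$ even monomials of degree $2r+4$, and each accounts for boundedly many entries.

For $Q\in\mathcal S_q$ and $x\in[q]^n$, let $Q[x]\in\mathcal S_n$ have entries $Q_{x_ix_j}$. In the next proposition, $x$ indexes the instances, which are typically dense, and $S$ indexes the test vectors.

**Proposition 4.3.** *Let $Q\in COP_q$ and $k\ge2$. Suppose that $\sum_{s\ne t}Q_{a_sa_t}<0$ for some $a\in[q]^k$. There is $c>0$, depending only on $Q$ and $k$, such that every convex cone $K\subseteq COP_n$ containing all the matrices $Q[x]$ has $\operatorname{size}_{k+1}(K)\ge cn^{k+1}$.*

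*Proof.* For $m\ge k$, define $f(z)=\sum_{s,t\in[m]}Q_{z_sz_t}$ on $[q]^m$. It is nonnegative because $Q$ is copositive.

For $|T|\le k$, let $\mu_T$ be the law of $(a_{\sigma(s)})_{s\in T}$, where $\sigma:T\to[k]$ is a uniformly random injection. These are local distributions of order $k$. The functional of Lemma 3.8 satisfies
$$L(f)=\frac mk\sum_sQ_{a_sa_s}+\frac{m(m-1)}{k(k-1)}\sum_{s\ne t}Q_{a_sa_t}.$$
Fix $m$ so large that this is negative. Then $f$ is not a conical $k$-junta.

For $n\ge m$, apply Corollary 3.5 with $v_x=Q[x]\in K$ and $u_S=\mathbf 1_S\mathbf 1_S^T\in K^*$, noting that $\langle u_S,v_x\rangle=f(x_S)$. The finitely many smaller values of $n$ are handled by decreasing $c$, since a formulation has at least one block. ∎

The copositive method proves $\alpha(G)\le\lambda$ for a graph $G$ with adjacency matrix $A_G$ by showing that $\lambda(I+A_G)-J$ is copositive [11].

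Let $t(D,\alpha)$ be the number of edges in a disjoint union of $\alpha$ cliques of nearly equal sizes on $D$ vertices. By Turán's theorem, this is the least number of edges in a $D$-vertex graph with independence number at most $\alpha$. For $\lambda>\alpha$, define
$$D(\alpha,\lambda)=\min\Big\{D\ge2\ \Big|\ \lambda\,t(D,\alpha)\ge\binom D2\Big\}.$$
This is finite because $t(D,\alpha)/\binom D2\to1/\alpha$.

**Theorem 4.4.** *Fix an integer $\alpha\ge2$ and a number $\lambda>\alpha$. Put $D=D(\alpha,\lambda)$.*

*(a) There is $c=c(\alpha,\lambda)>0$ with the following property. If a convex cone $K\subseteq COP_n$ contains $\lambda(I+A_G)-J$ for every $n$-vertex graph with $\alpha(G)\le\alpha$, then $\operatorname{size}_D(K)\ge cn^D$. In particular, an LP or SOCP formulation of $K$ has $\Omega(n^D)$ blocks.*

*(b) The Pólya, r-dsos, and r-sdsos cones of level $r=D-2$ contain all these matrices and have formulations with $O(n^D)$ blocks of parameter at most two.*

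*(c) If $\lambda<\alpha+1$, then $D\ge\alpha^2+1$. Equality holds on the nonempty interval*
$$\frac{\alpha(\alpha^2+1)}{\alpha^2-\alpha+2}\le\lambda<\alpha+1.$$

Parts (b) and (c) restate the known analysis of the Pólya hierarchy [11, 25]. The new part is (a), which shows that no other LP or SOCP inner approximation has a smaller exponent.

*Proof.* (a) Let $Q=\lambda I-J\in\mathcal S_\alpha$, which is psd. For $x\in[\alpha]^n$, we have $Q[x]=\lambda(I+A_G)-J$, where $G$ is the disjoint union of the cliques on the level sets of $x$. So $Q[x]\in K$.

Since $t(D',\alpha)=0$ for $D'\le\alpha$, we have $D-1\ge\alpha\ge2$. Choose $a\in[\alpha]^{D-1}$ using the $\alpha$ symbols as evenly as possible. By the minimality of $D$,
$$\sum_{s\ne t}Q_{a_sa_t}=2\Big(\lambda\,t(D-1,\alpha)-\binom{D-1}2\Big)<0.$$
Proposition 4.3 applies with $k=D-1$.

(b) Let $a_1,\dots,a_D$ be vertices of $G$. Join two indices $s,t\in[D]$ when $a_s$ and $a_t$ are equal or adjacent. The resulting graph has independence number at most $\alpha$, so it has $e\ge t(D,\alpha)$ edges. For the matrix $\lambda(I+A_G)-J$, the sum in (4.2) equals $2(\lambda e-\binom D2)\ge0$.

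(c) The ratio $t(D,\alpha)/\binom D2$ is nondecreasing in $D$, by averaging over induced subgraphs. It equals $1/(\alpha+1)$ at $D=\alpha^2$. It equals $(\alpha^2-\alpha+2)/(\alpha(\alpha^2+1))$ at $D=\alpha^2+1$. The interval is nonempty because $(\alpha+1)(\alpha^2-\alpha+2)=\alpha(\alpha^2+1)+2$. ∎

For instance, guaranteeing the bound $3.9$ on all graphs with independence number at most three takes $\Theta(n^{10})$ linear or second order cone constraints in this framework. The hard instances are disjoint unions of cliques, for which a single block $P_n$ gives the exact answer.

### 4.3. Outer approximations and sparse PCA

The relaxation of sparse principal component analysis in [3, Section 4.5] replaces $P_n$ by the outer approximation $SDD_n^*$. The case $k=2$ of the next corollary shows that this cone is optimal in the dual sense.

**Corollary 4.5.** *Fix $k\ge1$. Let $K_n\supseteq P_n$ be closed convex cones such that every $m\times m$ principal submatrix of a member of $K_n$ belongs to $K_m$. If $\operatorname{size}_{k+1}(K_n)=o(n^{k+1})$, then $K_m\supseteq(FW^k_m)^*$ for every $m$.*

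*Proof.* Let $X\in K_m^*\subseteq P_m$. Then $u_S=X^S\in K_n^*$ and $v_x=xx^T\in K_n$. By Lemma 3.9 and Corollary 3.5, $X\in FW^k_m$. Thus $K_m^*\subseteq FW^k_m$, and we take duals. ∎

### 4.4. Maximum cut

For $x\in\{-1,1\}^n$, let $\operatorname{cut}_G(x)$ be the fraction of the edges of $G$ cut by $x$. Let $K_n$ be a convex cone of nonnegative functions on $\{-1,1\}^n$ that contains the constant $1$. It gives the upper bound
$$\gamma_n(G)=\inf\{\gamma\mid\gamma-\operatorname{cut}_G\in K_n\}.$$
A single semidefinite block of order $n$ yields the approximation ratio $0.878$ [15]. Polynomially many slightly smaller blocks cannot replace it.

**Corollary 4.6.** *Fix $\eta>0$ and $0<\delta<1/4$. Suppose that $K_n$ has a formulation with $n^{O(1)}$ blocks, each of parameter at most $n^{1-\eta}$. For all large $n$, there is an $n$-vertex graph $G$ with $\max\operatorname{cut}_G\le1/2+\delta$ and $\gamma_n(G)\ge1-\delta$.*

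*Proof.* For a large enough constant $k\ge2$, we have $\operatorname{size}_{k+1}(K_n)=o(n^{k+1})$. We use the following theorem of Charikar, Makarychev, and Makarychev [10] (see also [9, Remark 2.5]). For every $k$ and $\delta$, there are a graph $H$ with $\max\operatorname{cut}_H\le1/2+\delta$ and local distributions of order $k$ on its vertex variables for which $L(\operatorname{cut}_H)>1-\delta$.

The function $f=1-\delta-\operatorname{cut}_H$ is nonnegative, and by Lemma 3.8 it is not a conical $k$-junta. By Corollary 3.5, for large $n$ there is a set $S$ with $f(x_S)\notin K_n$. Let $G$ be the copy of $H$ on $S$, with the other vertices isolated. Since $1\in K_n$, we get $\gamma_n(G)\ge1-\delta$. ∎

The special case in which all blocks are half-lines is due to Chan et al. [9].

## 5. Improvements on DSOS and SDSOS optimization that remain possible

### 5.1. Adapting the cone to the instance

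The change of basis method [2] and column generation [1] choose their cones after seeing the data. Our bounds do not apply to them. Indeed, once the indices in (1.1) are known, one $3\times3$ block suffices. Likewise, a cone that is not closed under padding can contain particular matrices of large factor width. Theorem 3.7(b) only limits what it can do on most principal submatrices of a fixed order.

### 5.2. Using the structure of higher degree polynomials

Theorem 3.7 concerns tests on matrices, and hence certificates that treat a Gram matrix as an unstructured matrix. It does not say that the sdsos cone is the largest cone of *polynomials* of its size, and for $d\ge2$ that statement is false.

Consider the sums of sos polynomials of degree at most $2d$ that each involve at most $2d$ variables. This cone has a formulation with $O(n^{2d})$ blocks of bounded order, as does the sdsos cone. It contains every sdsos polynomial of degree at most $2d$, and it also contains $(x_1+x_2+x_3)^2$, which is not sdsos.

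Theorem 3.11 gives the limit of such improvements. With $o(n^{2d+1})$ blocks of bounded parameter, one can certify all placements of a fixed nonnegative polynomial if and only if its width is at most $2d$.

## 6. Conclusions

Among inner approximations of the psd cone that are closed under padding, scaled diagonal dominance is the strongest one with $\operatorname{size}_3=o(n^3)$. Factor width $k$ is the strongest one with $\operatorname{size}_{k+1}=o(n^{k+1})$. For fixed worst-case bounds on the independence number, the r-dsos hierarchy has the optimal exponent among LP and SOCP inner approximations of the copositive cone.

These statements are asymptotic, and the constant in Theorem 3.2 is small. It would be useful to know how the best constant in Theorem 3.11(c) behaves as $X$ approaches a cone of smaller factor width. That would indicate the dimensions at which these limits begin to matter in computations.
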